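# How Far Does SignSGD Scale? A Functional Scaling Law for the Discrete Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang et al. (2026a) proved a functional scaling law (FSL) for a diffusion model of SignSGD in power-law kernel regression. Their theorem assumes Gaussian gradient noise with a fixed covariance, learning rates $O(B^{-1/2})$ at batch size $B$, and a burn-in time that grows with $B$. We prove an FSL for the algorithm itself, with its true mini-batch noise. It holds from the first step, at every batch size, and for learning rates up to order one. The law has a new transport term, and large steps add an oscillation term. For slowly decaying spectra we require the predicted noise to stay bounded, and we show that the law can fail otherwise. We then determine the exponent of the critical batch size for every source exponent $s$ and spectral exponent $q$. With $\alpha=s+1/q$ and $D$ samples, the critical batch size is $D^{2-1/\alpha}$ for $1/2<\alpha<1$, the square of the value known under the smaller learning-rate cap. For $\alpha>1$ it is $D^{1/\alpha}$. In particular, SGD tolerates polynomially larger batches than SignSGD when $\alpha>2$.

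## 1 Introduction

SignSGD (Bernstein et al., 2018) is the simplest optimizer that normalizes each gradient coordinate, and it is a common proxy for Adam. A functional scaling law (Li et al., 2025) expresses an optimizer's risk in terms of its whole learning rate (LR) schedule. It therefore lets one compare optimizers after tuning.

Wang et al. (2026a) obtained such a law for SignSGD in power-law kernel regression with diagonal features. Their theorem has three restrictions.

1. It concerns a stochastic differential equation (SDE) whose gradient noise does not depend on the iterate. The true noise depends on the current loss and couples all coordinates. They identify this as the obstacle to extending their proof (their Appendix C.5).
2. It requires $\sqrt B\sup_k\eta_k\lesssim1$.
3. It applies only after a burn-in time that is polynomial in $B$.

This paper removes all three. Let $\tau_k=\sum_{i<k}\eta_i$ and $t_k=\sqrt B\,\tau_k$. We show that the expected excess risk is governed by

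$$
\underbrace{(1+t_k)^{-2s}}_{\text{signal}}+\underbrace{\sum_{i<k}(1+t_k-t_i)^{-(2-2/q)}\eta_i^2}_{\text{noise}}+\underbrace{\sum_j\lambda_j(|\theta_j^*|-\tau_k)_+^2}_{\text{transport}}.
$$

This expression is a lower bound for every schedule. For stable schedules it is also an upper bound, up to two explicit corrections that cannot be omitted. The law has two consequences.

- **Data efficiency at every batch size** (Section 4.1). We find the best risk attainable in $N$ steps at batch size $B$. The result is tight for all $N$ and $B$ on hard tasks, and up to an error exponentially small in $N$ on easy tasks.
- **Step efficiency on every task** (Section 4.2). For $1/2<\alpha<3/2$, SignSGD tolerates polynomially larger batches than was known. We also settle the range $\alpha\ge3/2$, which Wang et al. leave open. SGD overtakes SignSGD at $\alpha=2$.

**Related work.** The intrinsic time $t_k$ and the signal and noise exponents are due to Wang et al. (2026a). Kim et al. (2026) derive scaling laws for SignSGD with random features at $B=1$, using an ODE approximation. Xiao et al. (2024) prove a high-dimensional limit for spectra bounded away from zero. Kunstner and Bach (2025) study full-batch sign descent through a model in which each coordinate first descends linearly and then oscillates. Our transport and oscillation terms are the stochastic counterparts of those two phases. Appendix A covers further work.

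## 2 Preliminaries

**Notation.** The symbols $\lesssim,\gtrsim,\asymp$ hide constants that may depend on the data distribution and on parameters declared fixed. They never depend on the batch size, step, coordinate or schedule. We write $\|X\|_p=(\mathbb E|X|^p)^{1/p}$.

### 2.1 Problem setup

A sample has features $\phi_j=\sqrt{\lambda_j}\,z_j$, $j\ge1$, and label $y=\langle\phi,\theta^*\rangle+\sigma z_0$, where $\sigma>0$ is fixed. The excess risk is $\mathcal E(\theta)=\frac12\sum_j\lambda_j(\theta_j-\theta_j^*)^2$.

**Assumption 1 (Independent features).** The variables $z_0,z_1,\dots$ are independent, symmetric and log-concave, with unit variance.

**Assumption 2 (Power laws).** There are $q>1$ and $s>0$ with $\lambda_j\asymp j^{-q}$ and $\lambda_j|\theta_j^*|^2\asymp j^{-1-sq}$.

Both assumptions hold throughout. Gaussian $z_j$ give the regression model of Wang et al. (2026a).

Put $\alpha=s+1/q$, so that $|\theta_j^*|\asymp j^{q(1-\alpha)/2}$. A task is *hard* if $\alpha<1$ and *easy* if $\alpha\ge1$. On easy tasks $\Theta=\sup_j|\theta_j^*|$ is finite.

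SignSGD starts at $\theta_0=0$ and uses deterministic learning rates $\eta_k\ge0$. Each step draws $B$ fresh samples:

$$
\theta_{k+1}=\theta_k-\eta_k\operatorname{sgn}(g_k),\qquad g_k=\frac1B\sum_{b=1}^B\big(\langle\phi^{k,b},\theta_k\rangle-y^{k,b}\big)\phi^{k,b}.\tag{1}
$$

Since $|\theta_{k,j}|\le\tau_k$ and $\sum_j\lambda_j<\infty$, each $\mathcal E(\theta_k)$ is a bounded random variable.

### 2.2 Functionals of the schedule

Let $S(t)=(1+t)^{-2s}$ and $K(t)=(1+t)^{-(2-2/q)}$. Define

$$
V_k=\sum_{i<k}K(t_k-t_i)\eta_i^2,\qquad U(\tau)=\sum_j\lambda_j(|\theta_j^*|-\tau)_+^2,\qquad F_k=S(t_k)+V_k+U(\tau_k).
$$

Summing over the indices with $|\theta_j^*|>\tau$, and over those with $|\theta_j^*|>2\tau$, gives

$$
U(\tau)\asymp(1+\tau)^{-2s/(1-\alpha)}\qquad(\alpha<1).\tag{2}
$$

On easy tasks, $U(\tau)=0$ for $\tau\ge\Theta$.

The *overshoot* $\omega_k$ measures how much of a large step the later steps may have been unable to undo. Set $\omega_0=0$ and

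$$
\omega_k=\max\{\omega_{k-1}-\eta_{k-1},\,2\eta_{k-1}\}=\max_{i<k}\big\{2\eta_i-(\tau_k-\tau_{i+1})\big\}.\tag{3}
$$

Always $\omega_k\le2\max_{i<k}\eta_i$. If $\eta_{i+1}\ge\frac23\eta_i$ for all $i$, induction gives $\omega_k=2\eta_{k-1}$.

Fix $C_0>0$. A schedule is *stable up to step $k$* if

$$
\max_{i<k}\eta_i\le C_0\qquad\text{and}\qquad\max_{i\le k}V_i\le C_0.\tag{4}
$$

Because $K$ is decreasing,

$$
V_k\le\frac{\max_{i<k}\eta_i}{\sqrt B}\int_0^{t_k}K(u)\,du.\tag{5}
$$

So for $q>2$ the second condition in (4) follows from the first, after enlarging $C_0$. For $q\le2$ it says that the predicted noise is at most of the order of the label noise. This is the regime in which Wang et al. justify their noise model.

## 3 Functional scaling law for discrete SignSGD

Fix $\kappa\in(0,1/2)$. Let $\chi_k=1$ if $s>1$ and $|\tau_k-\Theta|\le B^{-\kappa}$, and let $\chi_k=0$ otherwise.

> **Theorem 1 (FSL for the algorithm).** Consider iteration (1) with any $B\ge1$ and $k\ge0$. For every schedule,
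> $$\mathbb E\,\mathcal E(\theta_k)\gtrsim F_k.\tag{6}$$
> If the schedule is stable up to step $k$, then for every fixed $p\ge1$,
> $$\|\mathcal E(\theta_k)\|_p\lesssim F_k+\omega_k^2+\chi_k/B.\tag{7}$$

The last term of (7) is absent for $s\le1$. For $s>1$ it is confined to a shrinking window around the time at which transport ends. The next corollary gives matching bounds outside that window.

**Corollary 2 (Two-sided forms).** Let the schedule be stable up to step $k\ge1$.

1. If $\sqrt B\,\omega_k\lesssim1$ and $\chi_k=0$, then $\mathbb E\,\mathcal E(\theta_k)\asymp F_k$.
2. If $\omega_k\lesssim\eta_{k-1}$ and $\chi_{k-1}=\chi_k=0$, then
$$\mathbb E[\mathcal E(\theta_{k-1})+\mathcal E(\theta_k)]\asymp F_{k-1}+F_k+\eta_{k-1}^2.$$
3. If $\sqrt B\,\omega_k\lesssim1$ and $t_k\ge CB^{\max\{1/2,\,1/(2\alpha)\}}$ for a large enough constant $C$, then $\mathbb E\,\mathcal E(\theta_k)\asymp S(t_k)+V_k$.

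Part 3 is the law of Wang et al. (2026a), now proved for the algorithm. It needs their LR cap only on the overshoot, so the peak LR may be of order one if the schedule is annealed. Part 1 removes the burn-in. Part 2 also removes the cap on the overshoot, and it applies to constant, cosine and power-decay schedules.

| | Wang et al. (2026a) | Theorem 1 |
|---|---|---|
| Process | SDE | iteration (1) |
| Gradient noise | Gaussian, fixed covariance | true mini-batch noise |
| Schedules | $\eta\lesssim B^{-1/2}$ | (4) for the upper bound, all for the lower bound |
| Times | $t\gtrsim B^{\max\{1/2,1/(2\alpha)\}}$ | all |

**The effect of transport.** On hard tasks, (2) shows that $U(\tau_k)\gg S(t_k)$ when $1\ll t_k\ll B^{1/(2\alpha)}$. Burn-in therefore has its own power law, which does not depend on $B$. On easy tasks, transport ends at the finite time $\tau=\Theta$.

**Sharpness.** The bound on $V_i$ in (4) cannot be dropped, and neither can the two corrections in (7).

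**Proposition 3.**

1. Let $q<2$, $B=1$ and $\eta_i\equiv1$. For $k\ge1$ we have $F_k\asymp k^{(2-q)/q}$, but $\mathbb E\,\mathcal E(\theta_k)\asymp k^{2-q}$.
2. Let $\theta_j^*\equiv1$ and $\eta_0=\eta_1=1$. Then $F_1\asymp F_2\asymp B^{-s}$ and $\omega_1=\omega_2=2$. However, $\mathbb E\,\mathcal E(\theta_1)\asymp B^{-s}$ and $\mathbb E\,\mathcal E(\theta_2)\asymp1$.
3. Let $s>1$ and $\eta_i\equiv\Theta/k$. If $B$ is large and $k$ is large in terms of $B$, then $F_k+\omega_k^2\asymp B^{-s}$, but $\mathbb E\,\mathcal E(\theta_k)\asymp B^{-1}$.

In part 2, the bounds (6) and (7) are attained at consecutive steps. This is why Corollary 2(2) adds two consecutive risks. Appendix C proves all results of this section.

## 4 When do large batches favor SignSGD?

Fix $\bar\eta>0$. Let $\mathcal E_\star(N,B)$ be the infimum of $\mathbb E\,\mathcal E(\theta_N)$ over schedules with values in $[0,\bar\eta]$. Wang et al. (2026a) use this class for SGD. For SignSGD, their theory uses the smaller class $\eta\lesssim B^{-1/2}$.

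### 4.1 Data efficiency

**Theorem 4 (Optimal risk).** Let $N,B\ge1$ and $D=NB$.

- If $\alpha<1$, then
$$\mathcal E_\star(N,B)\asymp D^{-s/\alpha}+(ND)^{-s}+N^{-2s/(1-\alpha)}.$$
- If $\alpha\ge1$, then
$$D^{-s/\alpha}+\frac{B^{1/q}}D\ \lesssim\ \mathcal E_\star(N,B)\ \lesssim\ D^{-s/\alpha}+\frac{B^{1/q}}D+\Big(\frac23\Big)^N.$$
This lower bound also holds for unbounded schedules.

The upper bounds use power decay followed by geometric decay. At $B=1$ the optimal risk is $D^{-\min\{2s,\,sq/(sq+1)\}}$, which confirms the rate that Wang et al. derived from the SDE. For $\alpha\ge1/2$, the last iterate of SignSGD thus attains the classical minimax exponent (Caponnetto and De Vito, 2007), without logarithmic factors.

### 4.2 Step efficiency

For a fixed tolerance $\delta>0$, the critical batch size is

$$
B_{\rm crit}(D)=\max\big\{B\le D:\ \mathcal E_\star(\lfloor D/B\rfloor,B)\le(1+\delta)\,\mathcal E_\star(D,1)\big\}.
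$$

As in Appendix F of Wang et al., the lower bounds below take $\delta$ to be a sufficiently large constant. The upper bounds hold for every $\delta$.

**Corollary 5 (Critical batch size).** As $D\to\infty$,

$$
B_{\rm crit}(D)\asymp\begin{cases}1,&\alpha\le1/2,\\ D^{2-1/\alpha},&1/2<\alpha<1,\\ D^{1/\alpha},&\alpha>1.\end{cases}
$$

If $\alpha=1$, then $D/\log D\lesssim B_{\rm crit}(D)\le D$.

For $\alpha>1/2$, SignSGD therefore needs about $D^{|1-1/\alpha|}$ sequential steps. At $\alpha=1$, $O(\log D)$ steps suffice. The table lists the exponent of $D$ in the critical batch size. Its first two rows are from Wang et al. (2026a).

| | $\frac12<\alpha<1$ | $1<\alpha<\frac32$ | $\alpha\ge\frac32$ |
|---|---|---|---|
| SGD, $\eta\lesssim1$ | $0$ | $1-\frac1\alpha$ | not stated |
| SignSGD SDE, $\eta\lesssim B^{-1/2}$ | $1-\frac1{2\alpha}$ | $1-\frac1{2\alpha}$ | open |
| SignSGD, $\eta\lesssim1$ (this paper) | $2-\frac1\alpha$ | $\frac1\alpha$ | $\frac1\alpha$ |

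For $\alpha\ge3/2$ and $B\lesssim D^{1/\alpha}$, our schedule also satisfies $\eta\lesssim B^{-1/2}$. The open entry is therefore $1/\alpha$ for the algorithm under their cap as well.

The gap between the last two rows is consistent with an experiment in their Appendix H. At $\alpha=5/4$ and $D=32000$, they measure critical batch sizes of $2000$ under the cap $1$ and $256$ under the cap $B^{-1/2}$. The ratio is about $7.8$, and the exponents give $D^{1/5}\approx8.0$ up to an unknown constant.

On very easy tasks the comparison with SGD reverses.

**Corollary 6 (SGD can outperform SignSGD).** Let $\alpha>2$, $D=NB$ and $D^{1/\alpha}\le B\le D^{1-1/\alpha}$. Discrete SGD attains expected excess risk $O(D^{-s/\alpha})$. Every SignSGD schedule has expected excess risk $\gtrsim(B/D^{1/\alpha})^{1/q}D^{-s/\alpha}$.

Appendix D proves the results of this section.

## 5 Why does the law take this form?

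**Two speed limits.** In coordinate $j$, an error $\Delta$ shrinks at expected speed about $\min\{1,\sqrt{B\lambda_j}\,|\Delta|\}$ per unit of $\tau$. The linear branch produces $S$ and $K$. The constant branch produces $U$, since no coordinate can travel farther than $\tau$.

**Why easy tasks limit the batch size.** Learning the leading coordinate requires $\tau\gtrsim1$. All coordinates take steps of the same length, so this forces $t\gtrsim\sqrt B$. By then at least about $B^{1/q}$ modes have been fitted, each at a variance cost of at least about $1/D$. The optimal number of modes is $D^{1/(q\alpha)}$, so SignSGD fits too many once $B\gg D^{1/\alpha}$. The clock of SGD does not speed up with $B$, and SGD has no such constraint.

**How the proof handles the true noise.** The contraction rate of each coordinate is random, because it depends on the total loss. Summation by parts writes the accumulated noise as a weighted average of martingale sums, and this step needs no independence between the weights and the noise. If the residual scale has moments of size $M$, the resulting bound on the squared scale is $O(1+M^{2-2/q})$. The exponent is below $2$, which forces $M=O(1)$. A last-exit argument then handles the saturated steps.

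## 6 Concluding remarks

The FSL of the diffusion model is correct for SignSGD with stable schedules and small steps, after burn-in. Outside that range, transport and oscillation contribute to the risk. Accounting for them determines the exponent of the critical batch size for every $(s,q)$.

Several questions remain open.

- Our analysis keeps the assumptions of independent features and constant label noise.
- On hard tasks, we do not determine whether unbounded learning rates improve the optimal risk.
- At $\alpha=1$, Corollary 5 leaves a logarithmic gap. Proposition 3(2) shows that a single step suffices for a special target.

# Appendix

## A Additional related work

**Scaling laws for other optimizers.** Li et al. (2026) show that power-decay schedules give optimal rates for discrete SGD. The first phase of our schedule follows theirs. Wang et al. (2026b) study the critical batch size of momentum methods. Paquette et al. (2026) compare Muon with SignSGD, Lavie et al. (2026) give a mean-field analysis of normalized SGD, and Benhaim et al. (2026) treat sign descent under the cross-entropy loss.

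**Origins of the techniques.** The conditioning step in Lemma 7 comes from Appendix C.5 of Wang et al. (2026a), which treats Gaussian data with $B\ge2$. Our lower bound on the signal and noise terms is a discrete version of their quadratic drift estimate. Analyzing SignSGD through the probability of a wrong sign goes back to Bernstein et al. (2018). Summation by parts and last-exit decompositions are classical tools in stochastic approximation and queueing theory.

## B The sign of the mini-batch gradient

Put

$$
a_j=\sqrt{\lambda_j},\qquad w=B^{-1/2},\qquad x_{l,j}=a_j(\theta_{l,j}-\theta_j^*),\qquad L_l^2=\sigma^2+\sum_jx_{l,j}^2.
$$

We drop the index $j$ when the coordinate is fixed. Then

$$
x_{l+1}=x_l-h_l\zeta_l,\qquad h_l=a_j\eta_l,\qquad\zeta_l=\operatorname{sgn}(g_{l,j}).
$$

Let $\mathcal F_l$ be generated by the first $l$ batches, and let $m_l=\mathbb E[\zeta_l\mid\mathcal F_l]$.

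**Lemma 7 (Sign response).** Almost surely $\zeta_l=\pm1$ and $\operatorname{sgn}m_l=\operatorname{sgn}x_l$. There is a constant $C_1$ such that

$$
\frac{|x_l|}{\Lambda_l}\le|m_l|\le\frac{C_1|x_l|}w,\qquad\text{where }\Lambda_l=C_1(|x_l|+wL_l).\tag{8}
$$

For every fixed $p\ge2$, on the event $x_l\ne0$,

$$
\mathbb P(\zeta_lx_l<0\mid\mathcal F_l)\lesssim(wL_l/|x_l|)^p.\tag{9}
$$

*Proof.* We use standard facts about log-concavity (see Lovász and Vempala, 2007, Section 5). It is preserved by independent sums and by weak limits. A centered log-concave variable $Z$ with unit variance has density at most $1$, and $\|Z\|_p$ is bounded in terms of $p$ alone. If $Z$ is also symmetric, then $u\mapsto\mathbb P(|Z|\le u)$ is concave. By Chebyshev's inequality it is at least $3/4$ at $u=2$. Hence $\mathbb P(|Z|\le u)\asymp\min\{u,1\}$.

Condition on $\mathcal F_l$. Let $z^1,\dots,z^B$ be the fresh samples, and put $Q=B^{-1}\sum_b(z_j^b)^2$. Then

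$$
\frac{B\,g_{l,j}}{a_j}=BQ\,x_l+\sum_bz_j^b\Big(\sum_{n\ge1,\,n\ne j}x_{l,n}z_n^b-\sigma z_0^b\Big).
$$

Given $(z_j^b)_b$, the sum over $b$ equals $v\sqrt{BQ}\,Z$. Here $v^2=L_l^2-x_l^2\in[\sigma^2,L_l^2]$, and $Z$ is conditionally symmetric and log-concave with unit variance. Thus $\zeta_l=\operatorname{sgn}(x_l\sqrt Q/w+vZ)$, and

$$
m_l=\operatorname{sgn}(x_l)\,\mathbb P\big(|Z|\le|x_l|\sqrt Q/(wv)\big).
$$

The upper bound in (8) follows from $\mathbb E\sqrt Q\le1$ and $v\ge\sigma$. Since $\mathbb EQ=1$ and $\mathbb EQ^2\lesssim1$, the Paley–Zygmund inequality gives $\mathbb P(Q\ge1/2)\gtrsim1$. So $|m_l|\gtrsim\min\{1,|x_l|/(wL_l)\}$, which gives the lower bound.

A wrong sign requires $Q<1/2$ or $|Z|\ge|x_l|/(\sqrt2\,wL_l)$. The first event has probability $O(w^p)$, because $\|Q-1\|_p\lesssim w$ by the Marcinkiewicz–Zygmund inequality. The second has probability $O((wL_l/|x_l|)^p)$ by Markov's inequality. As $|x_l|\le L_l$, (9) follows. ∎

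## C FSL of discrete SignSGD (Proof of Theorem 1)

For a coordinate $j$ and a final step $k$, let

$$
r_l=\sum_{n=l}^{k-1}h_n
$$

be the remaining travel. Thus $r_l/w=a_j(t_k-t_l)$. For any decreasing $f\ge0$,

$$
\sum_{l<k}h_lf(r_l)\le\int_0^\infty f(r)\,dr.\tag{10}
$$

We also need two spectral sums. Fix $c>0$ and $\beta$. Splitting each sum at $j\asymp(1+t)^{2/q}$ gives, uniformly in $t\ge0$,

$$
\sum_{j:\,a_jt\le c}x_{0,j}^2\asymp\sum_jx_{0,j}^2(1+a_jt)^{-\beta}\asymp S(t)\qquad(\beta>2s),\tag{11}
$$

$$
\sum_{j:\,a_jt\le c}\lambda_j\asymp\sum_j\lambda_j(1+a_jt)^{-\beta}\asymp K(t)\qquad(\beta>2-2/q).\tag{12}
$$

### C.1 The lower bound

By (8),

$$
\mathbb Ex_{l+1}^2=\mathbb Ex_l^2-2h_l\mathbb E[x_lm_l]+h_l^2\ge(1-2C_1h_l/w)\,\mathbb Ex_l^2+h_l^2.
$$

Let $c=1/(4C_1)$, and let $i\le k$ satisfy $r_i\le cw$. Every partial product of the factors $1-2C_1h_l/w$ with $i\le l<k$ is at least $1/2$. Therefore

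$$
\mathbb Ex_k^2\ge\frac12\Big(\mathbb Ex_i^2+\sum_{l=i}^{k-1}h_l^2\Big).\tag{13}
$$

Taking the smallest such $i$ gives

$$
2\,\mathbb Ex_{k,j}^2\ge x_{0,j}^2\mathbf 1\{a_jt_k\le c\}+\sum_{l<k}\lambda_j\eta_l^2\,\mathbf 1\{a_j(t_k-t_l)\le c\}.
$$

Summing over $j$ with (11) and (12) yields $\mathbb E\,\mathcal E(\theta_k)\gtrsim S(t_k)+V_k$. Also $2\mathcal E(\theta_k)\ge U(\tau_k)$, because $|\theta_{k,j}|\le\tau_k$. This proves (6).

### C.2 Contraction at a random rate

The next lemma places no restriction on the step sizes.

**Lemma 8.** Fix $p\ge2$, $P\ge1$ and $0<\beta<2P/p$. Suppose that $\|\Lambda_l\|_P\le W$ for $i\le l<k$. Then there is a random variable $\pi\in[0,1]$ with $\mathbb E\pi\lesssim(1+r_i/W)^{-P}$ such that

$$
\|x_k\|_p^2\lesssim\|\pi x_i\|_p^2+\sum_{l=i}^{k-1}h_l^2(1+r_{l+1}/W)^{-\beta}.
$$

*Proof.* We may assume $i<k$.

*A pathwise bound.* Let $\gamma_l=\min\{1,h_lm_l/x_l\}$, with $\gamma_l=1$ if $x_l=0$. Let $\xi_l=\zeta_l-m_l$. Then

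$$
x_{l+1}=(1-\gamma_l)x_l+\rho_l-h_l\xi_l,\qquad\rho_l=\gamma_lx_l-h_lm_l.
$$

The remainder $\rho_l$ vanishes unless $\gamma_l=1$, and in that case $|\rho_l|\le h_l$. So $|\rho_l|\le\gamma_lh_l$.

Put $\pi_l=\prod_{n=l}^{k-1}(1-\gamma_n)$ and $Y_l=\sum_{n=l}^{k-1}h_n\xi_n$. Unrolling the recursion gives

$$
x_k=\pi_ix_i+\sum_{l=i}^{k-1}\pi_{l+1}(\rho_l-h_l\xi_l).
$$

Define weights $b_i=\pi_{i+1}$ and $b_l=\pi_{l+1}-\pi_l=\gamma_l\pi_{l+1}$ for $l>i$. They are nonnegative, and $\sum_{n=i}^lb_n=\pi_{l+1}$. Summation by parts gives $\sum_l\pi_{l+1}h_l\xi_l=\sum_lb_lY_l$. Hence

$$
|x_k|\le\pi_i|x_i|+\sum_{l=i}^{k-1}b_l(h_l+|Y_l|).\tag{14}
$$

*Decay of the weights.* By (8), $1-\gamma_n\le e^{-h_n/\Lambda_n}$. If $r_l>0$, let $\bar\Lambda=r_l^{-1}\sum_{n=l}^{k-1}h_n\Lambda_n$, so that $\|\bar\Lambda\|_P\le W$. Jensen's inequality gives $\pi_l\le e^{-r_l/\bar\Lambda}\lesssim(\bar\Lambda/r_l)^P$. Since also $\pi_l\le1$,

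$$
\mathbb E\pi_l\lesssim(1+r_l/W)^{-P}.\tag{15}
$$

We take $\pi=\pi_i$.

*Summing over scales.* Let $\nu^2$ be the sum in the statement. For $n\ge0$, let

$$
I_n=\{l\in[i,k):2^n\le1+r_{l+1}/W<2^{n+1}\}.
$$

Choose $p'>p$ with $P/p'>\beta/2$, and define $p''$ by $1/p'+1/p''=1/p$.

The total weight of a nonempty block $I_n$ is at most $\pi_{\max I_n+1}$. By (15), its $L^{p'}$ norm is $O(2^{-nP/p'})$. The $\xi_l$ are martingale differences bounded by $2$, so the Burkholder–Davis–Gundy inequality gives

$$
\Big\|\max_{l\in I_n}(h_l+|Y_l|)\Big\|_{p''}\lesssim\Big(\sum_{l=\min I_n}^{k-1}h_l^2\Big)^{1/2}\lesssim2^{n\beta/2}\nu.
$$

By Hölder's inequality, the sum in (14) has $L^p$ norm $\lesssim\nu\sum_n2^{n(\beta/2-P/p')}\lesssim\nu$. ∎

### C.3 Control of the residual scale

**Lemma 9.** Suppose that $\max_{i<k}\eta_i\le C_0$, and let $\bar V=\max_{l\le k}V_l$. For every fixed $p\ge2$,

$$
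\max_{l\le k}\|L_l\|_p^2\lesssim1+\bar V^{\,q}.
$$

*Proof.* Let $M=1+\max_{l\le k}\|L_l\|_p$, which is finite. Fix $\beta$ with $\max\{1,2-2/q\}<\beta<2$. For a fixed coordinate, put

$$
A=\max_{l\le k}\|x_l\|_p,\qquad h=C_0a_j,\qquad d=|x_0|+h.
$$

Apply Lemma 8 with $i=0$, $P=p$ and $W=C_1(A+wM)$, using any $n\le k$ as the final step. The terms with $r_{l+1}\le h$ contribute at most $2h^2$. All other terms have $r_l\le2r_{l+1}$. Therefore

$$
\|x_n\|_p^2\lesssim d^2+\sum_{l<n}h_l^2(1+r_l/W)^{-\beta}\lesssim d^2+hW,\tag{16}
$$

where the last step uses (10).

If $A>wM$, then $W\lesssim A$. Maximizing (16) over $n$ gives $A^2\lesssim d^2+dA$, so $A\lesssim d$. If $A\le wM$, then $W\lesssim wM$, and we use the first bound in (16). In both cases,

$$
\|x_{n,j}\|_p^2\lesssim x_{0,j}^2+\lambda_j+\sum_{l<n}\lambda_j\eta_l^2\big(1+a_j(t_n-t_l)/M\big)^{-\beta}.
$$

By Minkowski's inequality, $\|L_n\|_p^2\le\sigma^2+\sum_j\|x_{n,j}\|_p^2$. Now use (12) and $K(t/M)\le M^{2-2/q}K(t)$ to obtain

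$$
M^2\lesssim1+M^{2-2/q}\,\bar V.
$$

Since $M\ge1$, this gives $M^{2/q}\lesssim1+\bar V$. ∎

In Sections C.4–C.6 the schedule is stable up to step $k$. Thus $\|L_l\|_p\lesssim1$ for all $l\le k$ and every fixed $p$.

### C.4 Control of the saturated steps

Define the deterministic envelope $e_l=a_j\max\{|\theta_j^*|-\tau_l,\ \omega_l\}$. By (3),

$$
e_0=|x_0|,\qquad e_{l+1}=\max\{e_l-h_l,\ 2h_l\}.\tag{17}
$$

**Lemma 10.** For every fixed $p\ge2$ and all $n\le k$, $\|x_n\|_p\le e_n+O(w)$.

*Proof.* Stability up to $k$ implies stability up to $n$, so it suffices to treat $n=k$. Let $i$ be the last index $l<k$ with $|x_l|\le\max\{h_l,r_{l+1}/2\}$. Put $i=-1$ if there is none.

For $i<l<k$ we have $|x_l|>h_l$ and $|x_l|>r_l/3$. Such a step does not cross zero, so

$$
|x_{l+1}|=|x_l|-h_l+2h_l\mathbf 1\{\zeta_lx_l<0\}.
$$

With $G_l=\{\zeta_lx_l<0,\ |x_l|>r_l/3\}$, it follows that

$$
|x_k|\le|x_{i+1}|-r_{i+1}+2\sum_{l<k}h_l\mathbf 1_{G_l}.
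$$

If $i=-1$, then $|x_0|-r_0\le e_k$ by definition. Otherwise, (3) and $e_k\ge0$ give

$$
|x_{i+1}|-r_{i+1}\le\max\{2h_i-r_{i+1},\ h_i-r_{i+1}/2\}\le(2h_i-r_{i+1})_+\le e_k.
$$

Finally, (9) with exponent $2p$ and Lemma 9 give $\mathbb P(G_l)\lesssim(1+r_l/w)^{-2p}$. By Minkowski's inequality and (10),

$$
\Big\|\sum_{l<k}h_l\mathbf 1_{G_l}\Big\|_p\lesssim\sum_{l<k}h_l(1+r_l/w)^{-2}\le w.\qquad∎
$$

### C.5 The bound for one mode

The error $O(w)$ in Lemma 10 is not summable over coordinates. We improve it by applying Lemma 8 from the last time at which the envelope is at least $w$.

**Lemma 11.** Fix $p\ge2$ and $\beta\ge2$. Then

$$
\|x_k\|_p^2\lesssim e_k^2+x_0^2(1+r_0/w)^{-\beta}+\sum_{l<k}h_l^2(1+r_l/w)^{-2}+R,\tag{18}
$$

where

$$
R=w^2\big(1+(r_0-|x_0|)_+/w\big)^{-\beta}\,\mathbf 1\big\{|x_0|\ge\max\{w,r_0/2\}\big\}.
$$

*Proof.* If $e_k\ge w$, Lemma 10 suffices. Suppose that $e_k<w$. Let $i$ be the last index below $k$ with $e_i\ge w$, or $i=0$ if there is none. This index is deterministic.

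For $i\le l<k$, (17) gives $2h_l\le e_{l+1}<w$ and $e_l\le e_{l+1}+h_l<2w$. By Lemmas 9 and 10, $\|x_l\|_P\lesssim w$ and $\|\Lambda_l\|_P\lesssim w$ on this range, for every fixed $P$. Also $1+r_l/w\le2(1+r_{l+1}/w)$.

Apply Lemma 8 with $P=p\beta$, $W\asymp w$, and exponent $2$ in the sum. Since $\|\pi x_i\|_p^2\le(\mathbb E\pi)^{1/p}\|x_i\|_{2p}^2$, we get

$$
\|x_k\|_p^2\lesssim\|x_i\|_{2p}^2(1+r_i/w)^{-\beta}+\sum_{l<k}h_l^2(1+r_l/w)^{-2}.
$$

If $i=0$, this proves (18). Otherwise it remains to bound $J=w^2(1+r_i/w)^{-\beta}$. Because $e_i\ge w$, one of two cases holds.

*Case 1: $a_j\omega_i\ge w$.* By (3), some $n<i$ has $2h_n-(r_{n+1}-r_i)\ge w$. Then $h_n\ge w/2$ and $r_n\le r_i+3h_n$. Hence $1+r_n/w\le(5h_n/w)(1+r_i/w)$, and so

$$
J\le25\,h_n^2(1+r_n/w)^{-2}.
$$

Up to the constant, this is one term of the sum in (18).

*Case 2: $|x_0|-(r_0-r_i)\ge w$.* Then $|x_0|\ge w$ and $r_i\ge(r_0-|x_0|)_+$. If $|x_0|\ge r_0/2$, then $J\le R$. If not, then $r_i\ge r_0/2$ and $J\lesssim x_0^2(1+r_0/w)^{-\beta}$. ∎

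### C.6 Completion of the proof

We have $\|\mathcal E(\theta_k)\|_p\le\sum_j\|x_{k,j}\|_{2p}^2$. Apply Lemma 11 with moment $2p$ and $\beta=2+s/(\frac12-\kappa)$, which exceeds $2s$.

The first term of (18) sums over $j$ to at most $U(\tau_k)+\omega_k^2\sum_j\lambda_j$. By (11) and (12), the next two terms sum to $O(S(t_k)+V_k)$. It remains to bound $\sum_jR_j$.

If $R_j\ne0$, then $1+r_0/w\le3|x_{0,j}|/w$. Hence

$$
R_j\le9\,x_{0,j}^2(1+a_jt_k)^{-2}.\tag{19}
$$

For $s<1$, (11) shows that this sums to $O(S(t_k))$.

Now let $s\ge1$. Then $\alpha>1$, so $\theta_j^*\to0$ and the supremum $\Theta$ is attained. If $\tau_k\le\Theta/2$, then (19) gives $\sum_jR_j\lesssim1\lesssim U(\tau_k)$. If $\tau_k>2\Theta$, every $R_j$ vanishes.

In the remaining range, only the fixed finite set $\{j:|\theta_j^*|\ge\Theta/4\}$ contributes. Therefore

$$
\sum_jR_j\lesssim B^{-1}\big(1+\sqrt B(\tau_k-\Theta)_+\big)^{-\beta},\qquad\text{while}\qquad S(t_k)\gtrsim B^{-s}.
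$$

This sum is $O(S(t_k))$ if $s=1$. By the choice of $\beta$, the same holds if $\tau_k>\Theta+B^{-\kappa}$. If $\tau_k<\Theta-B^{-\kappa}$, the sum is $O(U(\tau_k))$, because $U(\tau_k)\gtrsim B^{-2\kappa}\ge B^{-1}$. In all other cases $\chi_k=1$ and the sum is $O(1/B)$. This proves (7). ∎

### C.7 Proof of Corollary 2

*Part 1.* Let $i$ attain the maximum in (3). Since $\omega_k\ge0$, we have $\tau_k-\tau_i\le3\eta_i$. Also $\eta_i\ge\omega_k/2$. The function $u\mapsto u^2K(3\sqrt Bu)$ is increasing, so

$$
V_k\ge\eta_i^2K(3\sqrt B\eta_i)\ge\tfrac14\omega_k^2K\big(\tfrac32\sqrt B\omega_k\big)\gtrsim\omega_k^2.
$$

Thus (6) and (7) match.

*Part 2.* By (3), $\omega_{k-1}\le\omega_k+\eta_{k-1}\lesssim\eta_{k-1}$, which gives the upper bound. For the lower bound, combine (6) with $x_{k-1,j}^2+x_{k,j}^2\ge\lambda_j\eta_{k-1}^2/2$.

*Part 3.* If $\alpha\ge1$, take $C>\Theta+1$. Then $U(\tau_k)=\chi_k=0$. If $\alpha<1$, then $\chi_k=0$, and $t_k^\alpha\ge\sqrt B$ gives $\tau_k\ge t_k^{1-\alpha}$. By (2), $U(\tau_k)\lesssim S(t_k)$. In both cases part 1 applies. ∎

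### C.8 Proof of Proposition 3

*Part 1.* Here $F_k\asymp V_k\asymp k^{2/q-1}$, and Lemma 9 gives $\mathbb E\,\mathcal E(\theta_k)\lesssim k^{2-q}$.

At $B=1$, $\zeta_{l,j}$ is $\operatorname{sgn}(z_j)$ times the sign of the residual. The variables $\operatorname{sgn}(z_j)$ are orthonormal, so Bessel's inequality gives $\sum_jm_{l,j}^2\le1$. Restrict all vectors to the first $4k+1$ coordinates and write

$$
\theta_k-\theta^*=-\Big(\theta^*+\sum_{l<k}(\zeta_l-m_l)\Big)-\sum_{l<k}m_l.
$$

Each martingale increment has expected squared norm at least $4k$. The term in parentheses therefore has expected squared norm at least $4k^2$. The last sum has norm at most $k$. So the left side has expected squared norm at least $k^2$. On these coordinates $\lambda_j\gtrsim k^{-q}$, which gives the lower bound.

*Part 2.* Here $s=1-1/q$, and the values of $F$ and $\omega$ follow from their definitions. After one step, a coordinate has error $0$ if its sign was correct and error $2$ otherwise. By (9) and (12), $\mathbb E\,\mathcal E(\theta_1)\lesssim K(\sqrt B)\asymp B^{-s}$, and (6) gives the reverse bound. After two steps every coordinate lies in $\{0,\pm2\}$, so its error is $1$ or $3$.

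*Part 3.* We have $U(\tau_k)=0$, $S(t_k)\asymp B^{-s}$ and $V_k+\omega_k^2\lesssim1/k$. The upper bound on the risk is (7). For the lower bound, take a coordinate with $|\theta_j^*|=\Theta$. Then $|x_0|=r_0$, so $|x_i|\ge r_i$ for every $i$. For large $B$ and $k$, some $i$ has $cw/2\le r_i\le cw$. Now (13) gives $\mathbb Ex_k^2\gtrsim1/B$. ∎

## D Batch-size scaling analysis

### D.1 Optimal risk (Proof of Theorem 4)

**Lower bounds.** Write $\tau=\tau_N$ and $t=t_N$. By Cauchy–Schwarz, $V_N\ge K(t)\tau^2/N=K(t)t^2/D$. Since $S(t)\gtrsim1$ for $t\le1$, (6) gives

$$
\mathbb E\,\mathcal E(\theta_N)\gtrsim(1+t)^{-2s}+\frac{(1+t)^{2/q}}D+U(\tau)
$$

for every schedule. The first two terms balance at $1+t=D^{1/(2\alpha)}$, so their sum is $\gtrsim D^{-s/\alpha}$.

For $\alpha<1$, the other two terms of the theorem follow from $t\le\bar\eta\sqrt{ND}$, $\tau\le\bar\eta N$ and (2).

For $\alpha\ge1$ there are two cases. If $\tau\le|\theta_1^*|/2$, then $U(\tau)\gtrsim1\ge B^{1/q}/D$. Otherwise $t\gtrsim\sqrt B$, and the middle term is $\gtrsim B^{1/q}/D$. This argument does not use the cap.

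**The schedule.** Let $n=\lceil N/2\rceil$ and $u_l=(n-l+3q)/(n+3q)$. For a peak rate $\eta$, define

$$
\eta_l=\eta\,u_l^q\quad(l<n),\qquad\eta_l=\tfrac23\eta_{l-1}\quad(n\le l<N).
$$

Put $T=\sqrt BN\eta=\sqrt{ND}\,\eta$. Then $t_N\le T$ and $t_N\asymp T$. Bernoulli's inequality gives $\eta_{l+1}\ge\frac23\eta_l$ throughout, so

$$
\omega_N^2=4\eta_{N-1}^2\lesssim\eta^2(2/3)^N.
$$

For $l<n$ we have $u_l\asymp(n-l)/N$, and hence $t_N-t_l\gtrsim Tu_l^{q+1}$. This gives

$$
\eta_l^2K(t_N-t_l)\lesssim\eta^2T^{2/q-2}u_l^{2/q}\le\eta^2T^{2/q-2}.
$$

For $l\ge n$ we have $t_N-t_l\ge\sqrt B\eta_l$ and $\eta_l\lesssim\eta N^{-q}$. This gives

$$
\eta_l^2K(t_N-t_l)\le\eta_l^{2/q}B^{1/q-1}\lesssim\eta^2T^{2/q-2}.
$$

Summing the $N$ terms yields $V_N\lesssim T^{2/q}/D$. If the schedule is stable and $\chi_N=0$, Theorem 1 therefore gives

$$
\mathbb E\,\mathcal E(\theta_N)\lesssim T^{-2s}+T^{2/q}/D+U(\tau_N)+(2/3)^N.\tag{20}
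$$

To check stability we use (5), which here reads $\max_{k\le N}V_k\le(T/D)\int_0^TK$.

**Hard tasks.** Take $T=\bar\eta\min\{D^{1/(2\alpha)},\sqrt{ND}\}$. Then $\eta\le\bar\eta$, and $\chi_N=0$ because $s<1$.

Stability is automatic for $q>2$. If $q\le2$, then $\alpha>1/2$ and $K(u)\le u^{2\alpha-2}$. So $\max_kV_k\lesssim T^{2\alpha}/D\lesssim1$.

Since $B\le D$, we have $\tau_N\gtrsim\min\{D^{(1-\alpha)/(2\alpha)},N\}$. By (2), $U(\tau_N)\lesssim D^{-s/\alpha}+N^{-2s/(1-\alpha)}$. Also $(2/3)^N\lesssim N^{-2s/(1-\alpha)}$. Now (20) gives the claim.

**Easy tasks.** Take $T=C\max\{D^{1/(2\alpha)},\sqrt B\}$, with $C$ large enough that $\tau_N>\Theta+1$. Then $U(\tau_N)=\chi_N=0$.

Since $T\le C\sqrt D$, we have $\max_kV_k\le T^2/D\le C^2$ and $\eta\le C/\sqrt N$. For $N\ge(C/\bar\eta)^2$, the schedule is admissible and stable, and (20) gives the claim. For smaller $N$, the claimed bound is of constant order and the zero schedule attains it. ∎

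If $\alpha\ge3/2$ and $B\lesssim D^{1/\alpha}$, this schedule has $\sqrt B\eta=TB/D\lesssim D^{3/(2\alpha)-1}\le1$, as stated in Section 4.2.

### D.2 Critical batch size (Proof of Corollary 5)

Taking $N=\lfloor D/B\rfloor$ changes the sample count by at most a factor of $2$. By Theorem 4, $\mathcal E_\star(D,1)\asymp D^{-\min\{2s,s/\alpha\}}$. We compare each term of Theorem 4 with this baseline.

- If $\alpha\le1/2$, the term $(ND)^{-s}\asymp B^sD^{-2s}$ forces $B\lesssim1$.
- If $1/2<\alpha<1$, then $(ND)^{-s}\lesssim D^{-s/\alpha}$ holds exactly when $N\gtrsim D^{(1-\alpha)/\alpha}$, that is, when $B\lesssim D^{2-1/\alpha}$. In that range $N^{-2s/(1-\alpha)}\lesssim D^{-2s/\alpha}$.
- If $\alpha>1$, then $B^{1/q}/D\lesssim D^{-s/\alpha}$ holds exactly when $B\lesssim D^{1/\alpha}$. In that range $N\gtrsim D^{1-1/\alpha}$, so $(2/3)^N$ is negligible.
- If $\alpha=1$, then $B^{1/q}/D\le D^{-s}$ for all $B\le D$. Also $(2/3)^N\le D^{-s}$ once $N\ge s\log D/\log(3/2)$.

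These comparisons give the upper bounds for every $\delta$. They give the lower bounds once $1+\delta$ exceeds the ratio of the implied constants. ∎

### D.3 Comparison with SGD (Proof of Corollary 6)

The SignSGD bound is Theorem 4, since $B^{1/q}/D=(B/D^{1/\alpha})^{1/q}D^{-s/\alpha}$.

The SGD bound is a standard bias–variance calculation (compare Li et al., 2026), which we include for completeness. Use $\eta_l=\eta(1-l/N)^{2q}$ with $\eta=c_0D^{1/\alpha}/N$ and a small constant $c_0$. Since $N\ge D^{1/\alpha}$, we have $\eta\le c_0$.

Define $x_{l,j}$ and $L_l$ as before, now for the SGD iterates. Given $\mathcal F_l$, the gradient coordinate $g_{l,j}$ has mean $a_jx_{l,j}$ and variance $O(\lambda_jL_l^2/B)$. For $c_0\le1/\max_j\lambda_j$, unrolling the second-moment recursion gives

$$
\mathbb Ex_{k,j}^2\le e^{-2\lambda_j\tau_k}x_{0,j}^2+\frac CB\sum_{l<k}\eta_l^2\lambda_j^2e^{-2\lambda_j(\tau_k-\tau_l)}\,\mathbb EL_l^2.
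$$

The second term is at most $C\eta\lambda_j\max_{l<k}\mathbb EL_l^2$. For small $c_0$, summing over $j$ and using induction gives $\mathbb EL_k^2\le2L_0^2$ for all $k$. Substituting this bound and splitting the spectral sums where the exponent is of order one yields

$$
\mathbb E\,\mathcal E(\theta_N)\lesssim\tau_N^{-s}+\frac1B\sum_{l<N}\eta_l^2(\tau_N-\tau_l)^{1/q-2}.
$$

Since $\tau_N-\tau_l\gtrsim N\eta(1-l/N)^{2q+1}$, every summand is $O(\eta^2(N\eta)^{1/q-2})$. The risk is therefore $\lesssim(N\eta)^{-s}+(N\eta)^{1/q}/D\asymp D^{-s/\alpha}$. ∎
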